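# Learning Probabilistic Transducers at the Optimal Rate from Queries on Observed Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Akram, de la Higuera and Eckert showed that probabilistic subsequential transducers are identifiable in the limit from positive examples and probability queries about the observed data. Their theorem gives no rate. We extend it to all unambiguous probabilistic transducers and determine the optimal rate. With $n$ states, $k$ input letters and $m$ examples, the best worst-case error in total variation is $\Theta(kn\log n/m)$ for subsequential targets and $\Theta(kn^2/m)$ for unambiguous ones. The bounds do not depend on string lengths, output words, transition probabilities or any separation between states. For almost every choice of the probabilities of a subsequential target, a polynomial-time algorithm has error $O(kn/m)$, which is again optimal. Without queries, the optimal error for subsequential targets is $\Theta(\sqrt{kn\log n/m})$.

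**Keywords:** active learning, probabilistic transducers, sample complexity

## 1. Introduction

An oracle that answers reliably about real data may be of little use on strings invented by a learner. For this reason Akram et al. (2012) studied a restricted form of active learning. The learner receives random translation pairs and may ask for the probability of any prefix of an input it has seen. Their main result (Theorem 3) states that the algorithm APTI identifies every probabilistic subsequential transducer (PST) in the limit with probability one.

That theorem does not say how many examples are needed. Its proof waits for a characteristic sample, which can take exponentially many draws even for simple targets (Example 2). It is also confined to deterministic machines, and its authors ask how richer transductions can be learned. We address both points in the same learning model.

Subsequential functions were identified from examples by Oncina et al. (1993) and from unrestricted queries by Vilar (1996). Results based on characteristic samples are also known for rational functions (Boiret et al., 2012) and for transducers whose underlying automaton is given (Jardine et al., 2014). Akram and de la Higuera (2013) gave conditions on a sample under which a PST is inferred without queries. For probabilistic deterministic automata, which have no outputs, Clark and Thollard (2004) and Palmer and Goldberg (2007) proved polynomial bounds that depend on the distinguishability of the states. Balle et al. (2011) gave a spectral learner for aligned pairs, and Bailly et al. (2013) obtained identifiability results for unaligned pairs. We know of no earlier sample bound for PSTs that depends only on the numbers of states and letters.

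We present an algorithm that identifies every *unambiguous* probabilistic transducer in the limit, with polynomial update time. These machines realize all rational functions. A search budget controls its running time, and with a suitable budget it attains the following errors at constant confidence (Theorem 7).

| Targets with $n$ states and $k$ letters | Error after $m$ examples | Running time |
|---|---|---|
| PSTs with generic probabilities | $O(kn/m)$ | polynomial |
| all PSTs | $O(kn\log n/m)$ | $2^{O(kn\log n)}\cdot$ polynomial |
| all unambiguous transducers | $O(kn^2/m)$ | $2^{O(kn^2)}\cdot$ polynomial |

Each error is optimal up to a constant, even among learners allowed to query arbitrary prefixes (Theorem 11). Under a cryptographic assumption, the time in the second row cannot be made polynomial (Proposition 10). Without queries, the optimal error in that row is the square root of the one shown (Theorem 12).

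The main difficulty is that outputs are unaligned and arbitrarily long. An Occam argument (Blumer et al., 1987) would pay for describing them and for describing the probabilities. Moreover, finding outputs consistent with a sample is NP-hard already for one state (Ehrenfeucht and Rozenberg, 1979). We use the Markov property of the source to find a part of the machine that carries almost all the probability and on which alignment is easy.

## 2. Definitions and Notations

Let $\Sigma$ be an input alphabet of $k$ letters, $\Omega$ a finite nonempty output alphabet, and $\sharp\notin\Sigma$ an end marker. The empty string is $\epsilon$.

### 2.1. Stochastic Transductions

A *stochastic transduction* $\mathcal R$ is a distribution on $\Sigma^*\sharp\times\Omega^*$. An *example* is a pair $(x,y)$ in its support, and examples are drawn independently. The total length of the strings in a sample $S$ is $\|S\|$. We write $P(x)$ for the probability of the input $x$. The total variation distance is
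$$\mathrm{TV}(\mathcal R,\mathcal R')=\tfrac12\sum_{x,y}|\mathcal R(x,y)-\mathcal R'(x,y)|=\sum_{x,y}\max\{0,\mathcal R(x,y)-\mathcal R'(x,y)\}.$$

### 2.2. Unambiguous Probabilistic Transducers

**Definition 2.1** *A **skeleton** $A$ is a finite directed multigraph with an initial state $q_0$, a different final state $q_f$, and an input label $i[e]$ on each edge. A **run** is a path from $q_0$ to $q_f$. We require that:*

- *no edge leaves $q_f$, the edges entering $q_f$ have labels in $\Sigma^*\sharp$, and the others have labels in $\Sigma^+$;*
- *every edge, and every state other than $q_0$ and $q_f$, lies on a run;*
- *distinct runs read distinct inputs.*

*The skeleton is **deterministic** if the labels leaving each state begin with distinct symbols.*

We write $|A|$ for the number of edges and allow the empty skeleton. A *subskeleton* consists of the edges of some set of runs; it may have further runs. The *run of an example* is the run reading its input, and $\mathrm{miss}(A)$ is the probability that a random example has no run in $A$. For a path $u$, the vector $\pi(u)$ counts the occurrences of each edge.

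**Definition 2.2** *A **transducer** $T$ on $A$ gives each edge an output $o[e]\in\Omega^*$ and a real weight $\alpha[e]>0$. Along a path, outputs are concatenated and weights are multiplied. We put $T(i[r],o[r])=\alpha[r]$ for each run $r$, and $T(x,y)=0$ elsewhere. If the weights leaving each state other than $q_f$ sum to one, $T$ is an **unambiguous probabilistic transducer** (UPT).*

A UPT is an absorbing Markov chain, so it generates a stochastic transduction. An edge with a long label can be split into a chain of edges, and we take targets to have one-symbol labels. A PST is a deterministic UPT. This is the definition of Akram et al. (2012), with the $\sharp$-edges redirected to $q_f$ and useless edges removed. The number $n$ of states does not count $q_f$.

**Example 1** *The map $wa\sharp\mapsto aw$, for $w\in\Sigma^*$ and $a\in\Sigma$, is not subsequential when $k\ge2$. A UPT realizes it by guessing the last letter at the start. In general, every rational function has an unambiguous transducer (Eilenberg, 1974).*

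A PST is *generic* if no two edges of probability less than one have both the same symbol and the same probability. Two edges with the same symbol leave different states. Hence, on every deterministic skeleton, Lebesgue-almost all choices of probabilities are generic.

### 2.3. Error, Normalization and Codes

From now on $\mathcal R$ is generated by a UPT. The *error* of a transducer $H$ is
$$\mathrm{err}(H)=\Pr_{(x,y)\sim\mathcal R}\big[H(x,y)\ne\mathcal R(x,y)\big].$$
Thus $H$ is correct on an example only if its translation and its weight are both exact.

Let $H$ be nonempty, and let $Z$ be the total weight of its runs. Consider the linear system
$$Z_{q_f}=1,\qquad Z_q=\sum_{e:q\to q'}\alpha[e]Z_{q'}\quad(q\ne q_f).$$
If $Z$ is finite, the powers of the weight matrix are summable, so the system has a unique solution and it is positive. Conversely, given a positive solution, the weights $\alpha[e]Z_{q'}/Z_q$ define a UPT. Then $Z=Z_{q_0}$, and this UPT generates $H/Z$. This is weight pushing (Mohri, 2009), which we call NORMALIZE. It maps the empty transducer to some fixed PST.

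If $Z\le1$, then $H/Z\ge\mathcal R$ on every example where $H$ is correct. Therefore
$$\mathrm{TV}(\mathcal R,\text{NORMALIZE}(H))\le\mathrm{err}(H).\tag{1}$$

We encode a skeleton with one-symbol labels by a format bit, then $n$ in unary, then a table. The table gives either the successor, if any, of each state on each symbol, or one bit for each possible edge. Let $D$ be the length of the shortest code of the target's skeleton. Then $D$ is at least the number of edges, $D=O(kn^2)$ always, and $D=O(kn\log(2n))$ for a PST.

## 3. The Inference Algorithm

We use the queries of de la Higuera and Oncina (2004), restricted as in Akram et al. (2012).

**Definition 3.1** *For a prefix $w$ of an observed input, the query $\mathrm{EXPQ}(w)$ returns the probability that a random input begins with $w$. In particular, $\mathrm{EXPQ}(x)=P(x)$ for a complete input $x$.*

The algorithm LUPT (Learner for UPTs) reads one skeleton from the answers and takes further skeletons from a fixed list. It fits a transducer to each and selects one on fresh data. Put $M=\lfloor m/5\rfloor$.

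**Algorithm 1: LUPT**

```
Input: m ≥ 5 examples, a budget J ≥ 1
Output: a UPT
ask EXPQ on every nonempty prefix of every observed input;
deal the first 5M examples in turn into blocks S0, ..., S4;
for j = 1, ..., J do
    if j = 1 then A_j ← READSKELETON(S0) else A_j ← DECODE(j);
    H_j ← FIT(A_j, S1, S2, S3);
    N_j ← number of (x,y) in S4 with H_j(x,y) ≠ P(x);
    σ_j ← N_j + |A_j| + 2 ln j;
end
H ← the first H_j of least score σ_j;
return NORMALIZE(H);
```

DECODE$(j)$ returns the skeleton whose code is the binary expansion of $j$ without its leading 1. It returns the empty skeleton if the code is invalid. The target's skeleton therefore has an index below $2^{D+1}$.

READSKELETON computes, for each input $a_1\cdots a_l$ of $S_0$, the ratios
$$\beta_j=\mathrm{EXPQ}(a_1\cdots a_j)/\mathrm{EXPQ}(a_1\cdots a_{j-1}).$$
It cuts the input before every position $j>1$ with $\beta_j<1$. The *name* of a piece is its word together with the ratio at its first position. It creates one edge per name, labelled by that word, with two fresh endpoints. For each example, it then identifies the end of each piece's edge with the start of the next one, the start of the first with $q_0$, and the end of the last with $q_f$. It returns the result if it is deterministic, and the empty skeleton otherwise.

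FIT, on a skeleton $A$ with edge set $E$, has three phases. It ignores examples that have no run in $A$.

**Phase 1: lengths and weights.** Let $V\subseteq\mathbb Q^E$ be the span of the vectors $\pi(r)$ of the runs of $S_1$. Find $\lambda\in\mathbb Q^E$ and $\theta\in\mathbb R^E$ such that
$$\lambda\cdot\pi(r)=|y|,\qquad\theta\cdot\pi(r)=\ln P(x)$$
for every $(x,y)\in S_1$ with run $r$.

**Phase 2: pruning.** Two runs, possibly equal, *clash* if they have prefixes $u$ and $u'$ that end in the same state and satisfy $\pi(u)-\pi(u')\notin V$. Delete from $S_2$ each example whose run $r$ clashes with itself or has $\pi(r)\notin V$. Then, while two remaining examples have clashing runs, delete both. Let $B$ be the subskeleton formed by the remaining runs.

**Phase 3: alignment.** Keep the examples of $S_3$ that have a run in $B$. Let $B'$ be the subskeleton formed by their runs, and $L$ the greatest length of their outputs. For each state $q$ of $B'$, fix a prefix $u_q$ of one of these runs that ends in $q$.

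We look for integers $h(q)\in[0,L]$. For each kept example $(x,y)$ and each prefix $u$ of its run, ending in a state $q$, these integers place a cut in $y$ at position
$$\lambda\cdot(\pi(u)-\pi(u_q))+h(q).\tag{2}$$
They must satisfy two conditions:

1. Every cut is an integer in $[0,|y|]$, the first cut is $0$, and the last is $|y|$.
2. Successive cuts are nondecreasing, and all occurrences of an edge $e$, in all kept examples, enclose the same factor $\hat o[e]$.

FIT returns the transducer on $B'$ with outputs $\hat o[e]$ and weights $\exp(\theta_e)$. It returns the empty transducer if a phase has no solution, if $B'$ is empty, or if the total weight exceeds one. Thus (1) applies to every $H_j$.

## 4. Analysis of the Algorithm

We begin with standard estimates. The third is a form of the conversion of mistake bounds into error bounds (Littlestone, 1989).

**Lemma 1** *Draw $M$ examples and let $s>0$. Each of the following holds with probability at least $1-\exp(-s)$.*

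*(a) The number $N$ of occurrences of a fixed event of probability $p$ satisfies $Mp\le2(N+s)$.*

*(b) The same number satisfies $N\le2Mp+s$.*

*(c) Let $X_0\subseteq\dots\subseteq X_M$ be sets of examples, with $X_j$ determined by the first $j$ draws. Suppose that there are always at most $K$ indices $j$ for which draw $j$ lies outside $X_{j-1}$. Then the complement of $X_M$ has probability at most $2(K+s)/M$.*

**Proof** Let $I_j$ be an indicator determined by the first $j$ draws, and let $p_j$ be its conditional expectation given the first $j-1$. The conditional expectations of $\exp(-I_j)$ and $\exp(I_j)$ are at most $\exp(-p_j/2)$ and $\exp(2p_j)$. Hence $\exp\sum_j(p_j/2-I_j)$ and $\exp\sum_j(I_j-2p_j)$ have expectation at most one. Markov's inequality gives (a) and (b).

For (c), let $I_j$ indicate that draw $j$ lies outside $X_{j-1}$. The first bound gives $\sum_jp_j\le2(K+s)$, and each $p_j$ is at least the probability of the complement of $X_M$. ■

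Suppose that examples are mapped to a vector space of dimension $K$ over any field. Then (c) bounds the probability that a fresh vector lies outside the span of the observed ones. This use of spans is familiar from closure algorithms (Helmbold et al., 1992).

**Definition 4.1** *A skeleton $A$ **carries** $\mathcal R$ if it has outputs $o$ and weights $\alpha$ such that the weights leaving each state sum to at most one, and $\mathcal R(i[r],o[r])=\alpha[r]$ for every run $r$.*

**Definition 4.2** *A set $F$ of runs is **closed under exchange** if $uv,u'v,uv'\in F$ implies $u'v'\in F$, whenever $u,u'$ lead from $q_0$ to a common state and $v,v'$ lead from that state to $q_f$.*

The next lemma turns a property of most runs into a property of all runs of a large subskeleton. The loss is a factor of two, however long the runs are. The stopping argument at the end is the one used for the classical maximal inequalities.

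**Lemma 2** *Let $A$ carry $\mathcal R$, and let $F$ be closed under exchange. Let $\eta$ be the probability that an example has no run in $F$. Then $A$ has a subskeleton $G$ with $\mathrm{miss}(G)\le2\eta$, all of whose runs belong to $F$.*

**Proof** If $\eta\ge1/2$, take $G$ empty. Otherwise, for a path $u$ from $q_0$, put $F_u=\{v:uv\in F\}$. Call $u$ *safe* if $F_u$ has total weight greater than $1/2$. The empty path is safe.

The paths from a state $q$ to $q_f$ have total weight at most one. So if $u$ and $u'$ are safe and end in $q$, then $F_u$ and $F_{u'}$ intersect. By exchange they are equal. Call this common set $F(q)$.

Let $G$ be formed by the runs all of whose prefixes are safe. For each edge $e:q\to q'$ of $G$, there is a path $u$ with both $u$ and $ue$ safe. Hence $F(q')=\{v:ev\in F(q)\}$. By induction on length, $F_u=F(q)$ for every path $u$ of $G$ from $q_0$ to $q$. The set $F(q_f)$ consists of the empty path, so every run of $G$ lies in $F$.

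Consider the walk from $q_0$ that follows each outgoing edge $e$ with probability $\alpha[e]$ and is killed with the remaining probability. Almost surely it is killed or reaches $q_f$. It completes a run $r$ with probability $\alpha[r]=P(i[r])$.

Stop the walk when it is killed or when its path first becomes unsafe. Given that it is stopped, it would fail to complete a run of $F$ with probability at least $1/2$. It is therefore stopped with probability at most $2\eta$. A walk that is never stopped completes a run of $G$. ■

We now analyze FIT. The last step encodes words as polynomials, so that word equations with fixed lengths become linear. This device is used in the theory of word equations, for instance by Saarela (2015).

**Lemma 3** *Let $A$ carry $\mathcal R$, let $t=|A|$, and let $H$ be the result of FIT on $A$. Every run $r$ of $H$ has weight $P(i[r])$. With probability at least $1-4\exp(-s)$,*
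$$\mathrm{err}(H)\le16\,\mathrm{miss}(A)+40(t+s)/M.$$

**Proof** Let $o$ and $\alpha$ be as in Definition 4.1.

*Phase 1.* The vectors $(|o[e]|)_e$ and $(\ln\alpha[e])_e$ solve the two systems. So $\lambda$ and $\theta$ exist, and as linear forms they agree with these vectors on $V$.

The set $F=\{r:\pi(r)\in V\}$ is closed under exchange, because
$$\pi(u'v')=\pi(u'v)+\pi(uv')-\pi(uv).$$
Let $\eta$ be the probability that an example has no run in $F$. Map each example to $\pi(r)$, or to zero if it has no run. By Lemma 1(c), except with probability $\exp(-s)$,
$$\eta\le\mathrm{miss}(A)+2(t+s)/M.$$

Let $G$ be given by Lemma 2. Runs of $G$ never clash. Indeed, two prefixes $u,u'$ ending in the same state have a common completion $v$ in $G$, and $\pi(u)-\pi(u')=\pi(uv)-\pi(u'v)\in V$.

*Phase 2.* Condition on $S_1$. Let $N$ count the examples of $S_2$ with no run in $G$. By Lemma 1(b), $N\le4M\eta+s$ except with probability $\exp(-s)$. Every example that is ignored or deleted alone is among these $N$. So is at least one member of every deleted pair. Hence at most $2N$ examples of $S_2$ have no run in $B$.

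There are at most $2^t$ subskeletons. Apply Lemma 1(a) to each of them, with $s+t$ in place of $s$. Except with a further probability $\exp(-s)$, we get
$$\mathrm{miss}(B)\le\frac{2(2N+t+s)}M\le16\,\mathrm{miss}(A)+\frac{38(t+s)}M.\tag{3}$$

The surviving runs do not clash. So their prefixes ending in a state $q$ all have the same class $g(q)$ in $\mathbb Q^E/V$. We have $g(q_0)=g(q_f)=0$, and $g(q')=g(q)+\pi(e)$ for every edge $e:q\to q'$ of $B$. Consequently *every* path of $B$ from $q_0$ to $q$ has class $g(q)$.

In particular, every run $r$ of $B$ has $\pi(r)\in V$, and so $\exp(\theta\cdot\pi(r))=\alpha[r]=P(i[r])$. This proves the first assertion. It also shows that the total weight is at most one.

*Phase 3.* For a path $u$ of $B'$ from $q_0$ to $q$ we have $\pi(u)-\pi(u_q)\in V$. The cut (2) therefore equals
$$|o[u]|+\kappa(q),\qquad\text{where }\kappa(q)=h(q)-|o[u_q]|.$$
Taking $\kappa=0$ gives the true cuts, so a solution exists. For the solution found by FIT, we have $\kappa(q_0)=0$, and $|\hat o[e]|=|o[e]|+\kappa(q')-\kappa(q)$ on each edge $e:q\to q'$ of $B'$. Hence every path $u$ of $B'$ from $q_0$ to $q$ satisfies
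$$|\hat o[u]|=|o[u]|+\kappa(q).\tag{4}$$

Identify the letters of $\Omega$ with distinct positive integers. Encode $y=y_1\cdots y_l$ by the polynomial $\langle y\rangle=\sum_jy_jz^{j-1}$. This map is injective, and $\langle yy'\rangle=\langle y\rangle+z^{|y|}\langle y'\rangle$. For a run $r$, define $\psi(r)\in\mathbb Q(z)^E$ by
$$\psi(r)_e=\sum_{u\,:\,ue\text{ is a prefix of }r}z^{|o[u]|}.$$
This vector depends only on the true outputs. Its coordinate $e$ is nonzero exactly when $r$ uses $e$. By (4), every run $r$ of $B'$ satisfies
$$\langle\hat o[r]\rangle-\langle o[r]\rangle=\sum_{e:q\to q'\text{ in }B'}\psi(r)_e\Big(z^{\kappa(q)}\langle\hat o[e]\rangle-\langle o[e]\rangle\Big).\tag{5}$$

The right side is a linear form in $\psi(r)$. It vanishes on the vectors of the kept examples, and hence on their span $W$. Let $r$ be a run of $B$ with $\psi(r)\in W$. Then $r$ uses only edges of $B'$, and (5) gives $\hat o[r]=o[r]$. So $H$ is correct on the example with run $r$. If $B'$ is empty, there is no such run.

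Finally, condition on $S_1$ and $S_2$. Map each example to $\psi(r)$ if it has a run $r$ in $B$, and to zero otherwise. By Lemma 1(c), except with probability $\exp(-s)$,
$$\mathrm{err}(H)\le\mathrm{miss}(B)+2(t+s)/M.$$
Together with (3), this proves the lemma. ■

The selection step is the usual penalized validation.

**Lemma 4** *Fix $i\le J$. With probability at least $1-3\exp(-s)$, we have $N_i\le 2M\,\mathrm{err}(H_i)+s$, and the selected transducer $H$ satisfies*
$$\mathrm{err}(H)\le4\,\mathrm{err}(H_i)+(2|A_i|+4\ln i+4s)/M.$$

**Proof** The candidates are independent of $S_4$, so the first claim is Lemma 1(b). Apply Lemma 1(a) to $H_j$ with $s+2\ln j$ in place of $s$. Except with probability $\exp(-s)\sum_jj^{-2}\le2\exp(-s)$, we get $M\,\mathrm{err}(H_j)\le2(\sigma_j+s)$ for all $j$. The selected score is at most $\sigma_i$, and the bound follows. ■

To pass from small error to identification, we show that on a fixed skeleton the positive errors are bounded away from zero.

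**Lemma 5** *For every skeleton $A$ there is $\gamma>0$, depending on $A$ and $\mathcal R$, such that every transducer on $A$ with error below $\gamma$ has error zero.*

**Proof** If some example has no run in $A$, take its probability as $\gamma$. Otherwise choose a finite set $X$ of examples whose real vectors $(\pi(r),\ln P(x))$ span those of all examples. By linearity, a transducer that is correct on $X$ gives the run of every example the right weight.

The runs of $X$ cover all edges used by any example. In a transducer that is correct on $X$, the outputs of these edges are factors of outputs in $X$. So only finitely many assignments of outputs to these edges are possible. For each assignment that mistranslates some example, add one such example to $X$. A transducer that is correct on the enlarged set has error zero. Take $\gamma$ to be the least probability of an element of that set. ■

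For a target $T$, let $\rho$ be the minimum, over its edges, of the probability that a random example uses the edge.

**Lemma 6** *Let the target $T$ be a generic PST with $t$ edges.*

*(a) The skeleton $A_1$ carries $\mathcal R$ and has at most $t$ edges.*

*(b) With probability at least $1-\exp(-s)$, $\mathrm{miss}(A_1)\le2(2t+1+s)/M$.*

*(c) If $\mathrm{err}(H_1)<\rho/2$, then $\mathrm{err}(H_1)=0$.*

**Proof** Call an edge *forced* if its probability is one. Forced edges form no cycle, since $q_f$ is reachable from every state. Build $T'$ as follows. Its states are $q_f$ and the states of $T$ with at least two outgoing edges. Each unforced edge, followed by the maximal forced path after it, becomes one edge. If $q_0$ has a forced edge, add a new initial state with one edge for the maximal forced path from $q_0$. Then $T'$ is deterministic, generates $\mathcal R$ and has at most $t$ edges. Each of them is used with probability at least $\rho$.

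(a) Since $T$ is deterministic, $\beta_j$ is the probability of the $j$th edge of the run. So the pieces of an input are the labels along its run in $T'$. By genericity, distinct edges of $T'$ have distinct names. Thus the edges of $A_1$ are distinct edges of $T'$, and endpoints identified in $A_1$ coincide in $T'$. Hence $A_1$ is deterministic and carries $\mathcal R$, with the outputs and weights of $T'$.

(b) Process $S_0$ one example at a time. The identifications define an equivalence relation on at most $2t+2$ symbols: the two endpoints of each edge of $T'$, together with $q_0$ and $q_f$. An example with no run in the current skeleton merges at least two classes. This happens at most $2t+1$ times. The set of examples with a run only grows, so Lemma 1(c) applies.

(c) We have $\mathrm{miss}(A_1)\le\mathrm{err}(H_1)<\rho/2$, so $A_1$ contains every edge of $T'$. Suppose that a state $q$ of $T'$ corresponds to several states of $A_1$. Then $q\ne q_f$, and the edges leaving $q$ are divided among these states. One of them, $p$, has outgoing weight at most $1/2$.

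The state $p$ is initial or is entered by some edge $e$. In the second case, a random run of $T'$ uses $e$ with probability at least $\rho$. After its first use of $e$, with probability at least $1/2$ it takes an edge that does not leave $p$. The example then has no run in $A_1$. In the first case, the same argument applies to the first edge of the run. Either way $\mathrm{miss}(A_1)\ge\rho/2$, a contradiction.

So $A_1$ is the skeleton of $T'$. The transducer $H_1$ keeps all its edges, since losing one would cost an error of at least $\rho$. Let $F$ be the set of runs on which $H_1$ and $T'$ have the same output. It is closed under exchange, because any assignment of outputs satisfies
$$o[u'v']=o[u'v]\,o[uv]^{-1}o[uv']$$
in the free group. Lemma 2 gives a subskeleton $G$ with $\mathrm{miss}(G)<\rho$ whose runs lie in $F$. Such a $G$ contains every edge, so all outputs are right. The weights are right by Lemma 3. ■

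**Theorem 7** *There is an absolute constant $C$ with the following property. Let $\mathcal R$ be generated by a UPT with $t$ edges and code length $D$. Let $\hat{\mathcal R}_m$ be generated by the output of LUPT on the first $m$ examples, and let $0<\delta<1$.*

1. *If $J=J(m)$ tends to infinity, then with probability one $\hat{\mathcal R}_m=\mathcal R$ for all but finitely many $m$.*
2. *If $J\ge\min\{2^{D+1},2^m\}$, then with probability at least $1-\delta$,*
$$\mathrm{TV}(\mathcal R,\hat{\mathcal R}_m)\le C\,\frac{D+\ln(1/\delta)}m.$$
*Here $D=O(kn\log(2n))$ for a PST and $D=O(kn^2)$ in general.*
3. *If the target is a generic PST, then for every $J\ge1$ the same bound holds with $t\le(k+1)n$ in place of $D$. If moreover $J=1$ and $m\ge C(t+\ln(1/\delta))/\rho$, then $\hat{\mathcal R}_m=\mathcal R$ with probability at least $1-\delta$.*

**Proof** Let $i<2^{D+1}$ be the index of the target's skeleton. This skeleton carries $\mathcal R$, and $\mathrm{miss}(A_i)=0$.

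*Part 1.* Eventually $J\ge i$. Apply Lemmas 3 and 4 with $s=2\ln m$. By the Borel–Cantelli lemma, almost surely both $\mathrm{err}(H_i)$ and $\mathrm{err}(H)$ tend to zero. Fix a presentation on which they do.

Lemma 5, applied to the finitely many subskeletons of $A_i$, shows that eventually $\mathrm{err}(H_i)=0$. From then on $\sigma_i$ equals the constant $K=t+2\ln i$. The selected index $j$ then satisfies $|A_j|+2\ln j\le K$.

Only finitely many skeletons along the presentation meet this condition. For $j\ge2$ this is clear. For $j=1$, the set of names grows with $m$, so it takes only finitely many values of size at most $K$, and each value supports finitely many skeletons. Applying Lemma 5 to all their subskeletons, we find that eventually $\mathrm{err}(H)=0$. By (1), $\hat{\mathcal R}_m=\mathcal R$.

*Part 2.* If $D\ge m$, the bound is trivial. Otherwise $J\ge2^{D+1}>i$. Apply Lemmas 3 and 4 with $s=\ln(7/\delta)$. Then use (1), $t\le D$ and $\ln i\le D+1$.

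*Part 3.* Take $s=\ln(8/\delta)$. The skeleton $A_1$ depends only on $S_0$. Lemmas 6(a), 6(b) and 3 give $\mathrm{err}(H_1)=O((t+s)/M)$. Lemma 4 with index 1 and inequality (1) give the first claim. If $J=1$, then $H=H_1$, and Lemma 6(c) gives the second. ■

The budgets $J=1$, $J=m$ and $J=2^m$ require no knowledge of the target.

**Example 2** *Join consecutive states of a chain $q_0,\dots,q_l$ by an $a$-edge and a $b$-edge, with pairwise distinct probabilities in $[1/3,2/3]$, and let $q_l$ read $\sharp$. Whatever the outputs are, $O(l+\ln(1/\delta))$ examples suffice for exact identification. The characteristic sample of Akram et al. (2012, Definition 4.1) must contain the input $a^l\sharp$, whose probability is at most $(2/3)^l$.*

## 5. Complexity Analysis

The oracle returns real numbers, so we count arithmetic, comparison, $\exp$ and $\ln$ on reals at unit cost. The one step that needs an argument is the alignment. We show that its constraints are max-closed in the sense of Jeavons and Cooper (1995), and apply their method.

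**Lemma 8** *In polynomial time, one can find integers $h(q)$ as required in Phase 3 or decide that none exist.*

**Proof** Condition 1 restricts each $h(q)$ separately, and so does Condition 2 for a loop. Start with the values in $[0,L]$ that meet these restrictions.

For any other edge $q\to q'$, Condition 2 is a relation on $(h(q),h(q'))$. We claim that it is closed under coordinatewise maximum. It suffices to consider allowed pairs $(h_1,h_1')$ and $(h_2,h_2')$ with $h_1>h_2$ and $h_1'<h_2'$. Under $(h_1,h_2')$, the cuts are in order because they are under $(h_1,h_1')$. Every occurrence of the edge then encloses the common factor given by $(h_2,h_2')$ with its first $h_1-h_2$ letters removed. This proves the claim.

Repeatedly delete any value that has no allowed partner in one of these relations. This takes polynomial time and removes no solution. If some state has no value left, there is no solution. Otherwise give each state its largest remaining value. On each edge, both largest values have partners, and the maximum of these two allowed pairs is the chosen pair. ■

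**Theorem 9** *LUPT asks at most $\|S\|$ queries and runs in time $J\cdot\mathrm{poly}(\|S\|,\log J)$. Thus it identifies all UPTs in the limit with polynomial update time for $J=m$, and attains Theorem 7(3) in polynomial time for $J=1$. For any $J$, it can be implemented so that its time is $(2^D/\delta)^{O(1)}\mathrm{poly}(\|S\|)$ with probability at least $1-\delta$.*

**Proof** There is at most one query per input position. The unambiguity of a decoded graph is tested on its product with itself, and runs are found by dynamic programming. Phases 1 and 2 and the normalization use Gaussian elimination. Phase 3 uses Lemma 8.

For the last claim, leave the loop as soon as $2\ln j$ exceeds the least score found so far. This does not change the output. If the loop reaches the index $i$ of the target's skeleton, Lemmas 3 and 4 give $\sigma_i=O(D+\ln(1/\delta))$, except on an event of probability $\delta$. The loop then ends within $\exp(\sigma_i/2)+1$ iterations. ■

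If the target is known to be a PST, we may discard the nondeterministic skeletons. We may also take as the weight of an edge the quotient of the answers after and before one of its occurrences. Theorem 7 applies Lemma 3 only to the target's skeleton and, for generic targets, to $A_1$. On both, these quotients are the true probabilities. This variant has the same guarantees, returns a PST, and uses only rational operations on the answers.

Polynomial time and polynomially many examples are unlikely to suffice for all PSTs. Daniely and Vardi (2021) prove the following, assuming that local pseudorandom generators with polynomial stretch exist: no polynomial-time algorithm learns $l$-state deterministic automata under the uniform distribution on $\{0,1\}^l$, even weakly and with arbitrary efficiently computable hypotheses. Bhattamishra et al. (2025) prove a related result for examples annotated with their possible next symbols.

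**Proposition 10** *Under the assumption of Daniely and Vardi, no randomized Turing machine with access to examples and EXPQ finds, in time polynomial in $n$ and with probability $3/4$, a UPT within distance $1/10$ of every $n$-state PST over two letters.*

**Proof** Unfold an $l$-state automaton into $l+1$ layers. Give both letters probability $1/2$ and output $\epsilon$. Let the last layer read $\sharp$ and write one letter exactly when the automaton accepts. This PST has $O(l^2)$ states. Its examples are uniform labelled strings, and its query answers do not depend on the automaton. A UPT within distance $1/10$ predicts the label with error at most $1/10$. Repetition and validation raise the confidence, contradicting the cited theorem. ■

## 6. Optimality

In this section $k\ge2$ and $n\ge8$. A learner may be randomized, may use unlimited time, and may return any distribution.

### 6.1. Learners with Queries

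**Theorem 11** *There is an absolute constant $c>0$ with the following property. Consider the generic PSTs, the PSTs, or the UPTs with at most $n$ states, and put $K=kn$, $kn\log n$ or $kn^2$ respectively. Let $0<\delta\le1/4$. For every learner that uses $m$ examples and arbitrarily many prefix queries on arbitrary strings, there is a target in the class such that, with probability at least $\delta$,*
$$\mathrm{TV}(\mathcal R,\hat{\mathcal R})\ge c\min\Big\{1,\frac{K+\ln(1/\delta)}m\Big\}.$$

**Proof** Fix $a\in\Sigma$, and put $\nu=\lfloor n/2\rfloor-1$ and $\ell=\lfloor\log_2n\rfloor-2$. Below, $0\le i<\nu$ and $b\in\Sigma\setminus\{a\}$.

For each class we give a set $X$ of $d=\Omega(K)$ inputs, each hiding an arbitrary bit. A bit is written as $\epsilon$ or as a fixed output letter. All targets contain a chain $p_0,\dots,p_{\nu-1}$ of $a$-edges, with $p_0$ initial, and a $\sharp$-edge from $p_0$. Unspecified outputs are empty, and unused states are dropped.

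- *Generic PSTs.* Let $X=\{a^ib\sharp\}$. The $b$-edge from $p_i$ writes the bit and enters a common state that reads $\sharp$.
- *PSTs.* Let $X=\{a^iba^j\sharp:0\le j<\ell\}$. There is a state $g_w$ for each nonempty bit string $w$ of length at most $\ell$. With probability $1/|w|$, it reads $\sharp$ and writes the first bit of $w$. Otherwise it reads $a$ and moves to the state for the rest of $w$. The $b$-edge from $p_i$ enters the state that lists the $\ell$ bits belonging to $(i,b)$. There are at most $\nu+2^{\ell+1}-2\le n-3$ states. Storing $\log n$ bits in a transition is also what gives automata VC dimension of order $kn\log n$ (Ishigami and Tani, 1997).
- *UPTs.* Let $X=\{a^iba^j\sharp:0\le j<\nu\}$. Add a chain $g_{\nu-1},\dots,g_0$ of $a$-edges and a $\sharp$-edge from $g_0$. A $b$-edge from $p_i$ to $g_j$ writes the bit of $a^iba^j\sharp$.

Choose the remaining probabilities so that each input of $X$ has probability $p=1/(8\max\{m,d\})$, and the input $\sharp$ has the rest. In the first family, perturb them so that the PST is generic and these masses lie in $[p/2,p]$. The input distribution does not depend on the bits, so queries reveal nothing about them.

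Draw the bits uniformly. The expected number of examples with input in $X$ is at most $d/8$. So with probability at least $3/4$, at least $d/2$ bits are unseen. Guess the bit of $x$ according to which of its two possible pairs has more mass under $\hat{\mathcal R}$. The unseen bits are uniform and independent of the guesses. With conditional probability at least $1/2$, at least half of them are guessed wrongly.

A wrong guess at $x$ contributes at least $P(x)\ge p/2$ to the $L_1$ distance. Thus, with probability at least $3/8$,
$$\mathrm{TV}(\mathcal R,\hat{\mathcal R})\ge dp/16=\min\{1,d/m\}/128.$$
By averaging, the same holds for some fixed choice of the bits.

For the confidence term, put $p=\min\{1/2,\ln(1/(2\delta))/(2m)\}$. Take two generic PSTs that generate $\sharp$ with probability $1-p$ and $a\sharp$ with probability $p$, and that differ only in the output of $a\sharp$. Their distance is $p$. The sample misses $a\sharp$ with probability $(1-p)^m\ge\exp(-2pm)\ge2\delta$, and the learner then behaves identically on both. So on one of them its error is at least $p/2$ with probability at least $\delta$. The larger of the two lower bounds proves the theorem. ■

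### 6.2. Learners without Queries

The queries are not needed for the translations. They improve the rate for the distribution quadratically.

**Theorem 12** *Suppose that no queries are allowed.*

1. *One can learn a function $\hat f$ such that, with probability at least $1-\delta$, $\Pr_{(x,y)\sim\mathcal R}[\hat f(x)\ne y]=O((D+\ln(1/\delta))/m)$. If the skeleton is given, this takes polynomial time, and $t$ replaces $D$.*
2. *Over the PSTs with at most $n$ states, the least worst-case expected distance $\mathrm{TV}(\mathcal R,\hat{\mathcal R})$ is $\Theta(\min\{1,\sqrt{kn\log n/m}\})$.*

**Proof** *Part 1.* Make $A_1$ empty, omit all weights, and let $\mathrm{err}$ and $N_j$ refer to missing or wrong translations. The outputs computed by FIT do not depend on the queries, so the error bounds of Lemmas 3 and 4 hold with the same proofs. Take $J=2^m$, or call FIT once if the skeleton is given. Set $\hat f(x)=\epsilon$ where there is no run.

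*Part 2, upper bound.* We use Yatracos's minimum distance estimate (see Devroye and Lugosi, 2001). Suppose that $P$ lies in a class whose sets $\{x:P_1(x)>P_2(x)\}$ have VC dimension $v$. Then this estimate $\hat P$ has expected distance $O(\sqrt{v/m})$ from $P$.

Let $D=O(kn\log n)$ bound the code lengths in our class. Fix the skeletons of $P_1$ and $P_2$. Outside their common domain, membership in the set is determined. Inside it, the set is a homogeneous half-space in the two count vectors, whose joint dimension is at most $2D$. There are fewer than $4^{D+1}$ pairs of skeletons. By Sauer's lemma, shattering $v\ge2D$ points requires $2^v\le4^{D+1}(3v/(2D))^{2D}$. Hence $v=O(D)$.

Give the pair $(x,\hat f(x))$ probability $\hat P(x)$. The distance of this distribution from $\mathcal R$ is at most $\mathrm{TV}(P,\hat P)+\Pr[\hat f(x)\ne y]$. By Part 1, the second term has expectation $O(D/m)$.

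*Part 2, lower bound.* We apply Assouad's method to the second family of Theorem 11. Remove the $\sharp$-edge of $p_0$, give each input of $X$ probability $1/d$, and make all outputs empty. Replace the $\sharp$-edge of $g_w$ by an edge with a fixed letter other than $a$, leading to one of two new states according to the first bit of $w$. These two states read $\sharp$ with probabilities $1/2-\gamma$ and $1/2+\gamma$, where $\gamma=\min\{1,\sqrt{d/m}\}/7$. Otherwise they read $a\sharp$ through a third new state. The result is a PST with at most $n$ states.

Two targets that differ in one bit have Kullback–Leibler divergence at most $22\gamma^2/d$. By Pinsker's inequality, their samples are at distance at most $\sqrt{11m\gamma^2/d}<1/2$. Under uniform bits, any guess of a given bit is therefore wrong with probability at least $1/4$.

Each bit governs the masses of two examples, and its two alternatives are at $L_1$ distance $4\gamma/d$. Guess the alternative nearer to $\hat{\mathcal R}$. A wrong guess contributes at least $\gamma/d$ to the total variation distance. The expected distance is therefore at least $\gamma/4$. ■

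## 7. Conclusion

With queries confined to the observed data, identification in the limit extends from subsequential to unambiguous probabilistic transducers. The optimal number of examples is governed by the size of the skeleton alone. For generic subsequential targets, the optimal rate is reached in polynomial time. For arbitrary targets we reach it only by an exponential search, and Proposition 10 gives evidence that a superpolynomial cost is unavoidable.

Our proofs rely on each input having a single run. We do not know whether bounds independent of string length hold for ambiguous transducers, or how the optimal rate changes when only a fixed number of queries is allowed.
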